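\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\title{Controllability of the 1D Schr\"odinger equation\\ by the Appell transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Martin, Rosier and Rouchon. It states that the free Schr\"odinger equation on an interval can be steered from any $L^2$ state to zero, in any time, by a flatness-based Dirichlet control which lies in $L^4$ and is Gevrey of any prescribed order $s\in(1,2)$ away from the initial time. We write the whole trajectory as one convolution, whose kernel is the Appell transform of a Tychonoff series. The Gevrey regularity then follows from one use of Cauchy's inequality, and the flat parameterization from Taylor's formula. The application to a hinged beam with two boundary controls is also recovered.
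\end{abstract}

\noindent{\em Keywords:} Schr\"odinger equation, beam equation, boundary control, null controllability, flatness, Gevrey functions, Appell transform.

\section{Introduction}

Boundary controllability of the Schr\"odinger equation is usually deduced from an observability inequality, proved for instance by multipliers \cite{Mac} or by microlocal analysis \cite{Leb}.

There are also two direct methods. The first convolves the initial state with a fundamental solution that vanishes after a finite time. It goes back to Jones \cite{Jon} and Littman \cite{Lit} for the heat equation, and to Rosier \cite{Ros} for the Schr\"odinger equation. The second solves the equation on the whole line, cuts off a trace of the solution in time, and then solves a Cauchy problem in the space variable \cite{LM,LT}. Martin, Rosier and Rouchon \cite{MRR14} made the second method explicit by means of flatness, that is, by expanding the state and the control in the time derivatives of $y=\theta_x(\cdot,0)$.

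The simplest proof of their theorem that we know is in their later paper \cite{MRR18}, which removes an interpolation lemma and a restriction on the switching time. Besides a Gevrey step function and Taylor's formula, that proof uses four ingredients:
\begin{itemize}
\item a termwise estimate of all the mixed derivatives of the flatness series;
\item a separate Gevrey estimate for the solution on the line, drawn from the asymptotics of Hermite polynomials;
\item the stability of Gevrey classes under products;
\item the Strichartz estimate in $L^4_tL^\infty_x$.
\end{itemize}

In this paper we prove the theorem of \cite{MRR14}, with all its conclusions, without these four ingredients. We cut off the usual fundamental solution $E$ by multiplying it by a factor that preserves the equation:
\begin{equation}\label{K0}
K(t,x)=E(t,x)\sum_{k\ge0} i^k\phi^{(k)}(1/t)\,\frac{(x/t)^{2k}}{(2k)!},
\qquad E(t,x)=\frac{e^{ix^2/(4t)}}{(4\pi it)^{1/2}},
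\end{equation}
where $\phi$ is a step function. The trajectory is the convolution of $K(t,\cdot)$ with the odd extension of the initial state, so there are no phases to join. For the Gevrey regularity it suffices to bound the \emph{modulus} of the two factors for complex $x$. Cauchy's inequality then bounds the $x$-derivatives of $K$, and the equation bounds the $t$-derivatives. The flat output need not be designed, since it is read off from the trajectory. Finally, the $L^4$ bound is proved in a few lines from Plancherel's theorem.

The strategy is thus that of \cite{Jon,Lit,Ros}, and the existence of a Schr\"odinger kernel supported in a strip is due to \cite{Ros}. The series in \eqref{K0} is Tychonoff's \cite{Tyc}, and the change of variables is Appell's \cite{App}, also called the pseudo-conformal transform (see \cite[Section 3]{EKPV}). The odd extension and the flat output are those of \cite{MRR14}. Our contribution is the combination \eqref{K0} and the proof it gives. We have not seen this formula elsewhere, but we were unable to compare it with the constructions in \cite{Jon,Ros}.

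Section 2 treats the Schr\"odinger equation: Proposition \ref{prop} gives the properties of $K$, and Theorem \ref{main} is the controllability result. Section 3 deduces Theorem \ref{beam} on the beam equation.

We end with some notation. A smooth function $y(t)$ is \emph{Gevrey of order $s$} on a set if $|y^{(m)}|\le C^{m+1}m!^s$ there, for some $C$ and all $m\ge0$. A smooth function $f(t,x)$ is \emph{Gevrey of order $s$ in $t$ and $s/2$ in $x$} on a set if it satisfies there
\[
|\partial_t^m\partial_x^nf|\le C^{m+n+1}\,m!^{s}\,n!^{s/2},\qquad m,n\ge0 .
\]
As in \cite{MRR14,MRR18}, we use the classical existence of Gevrey step functions. For $s>1$ and $0<\tau<T$, there are $\phi\in C^\infty(\R)$ and $A>0$ such that\footnote{By \cite[Theorem 1.3.5]{Hor}, if $a_0\ge a_1\ge\dots>0$ have a finite sum $a$, there is a smooth $b\ge0$ supported in $[0,a]$ with $\int b=1$ and $|b^{(k)}|\le 2^k/(a_0\cdots a_k)$. Take $a_j=c(j+1)^{-s}$, with $c$ such that $a=1/\tau-1/T$. Then $\phi(\sigma)=\int_{-\infty}^{\sigma-1/T}b$ satisfies \eqref{phi} with $A=2/c$.}
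\begin{equation}\label{phi}
\phi=0\text{ on }(-\infty,1/T],\qquad \phi=1\text{ on }[1/\tau,\infty),\qquad
|\phi^{(k)}|\le A^kk!^s\quad(k\ge0).
\end{equation}

\section{Controllability of the Schr\"odinger equation}

Given $\theta_0\in L^2(0,1)$, consider the complex-valued system
\begin{equation}\label{S}
\begin{aligned}
&i\theta_t+\theta_{xx}=0, && (t,x)\in(0,T)\times(0,1),\\
&\theta(t,0)=0,\quad\theta(t,1)=u(t), && t\in(0,T),\\
&\theta(0,x)=\theta_0(x), && x\in(0,1).
\end{aligned}
\end{equation}
For $u\in L^1(0,T)$, a solution is a function $\theta\in C([0,T],L^2(0,1))$ such that
\begin{equation}\label{weak}
\int_0^1\bigl(\theta(t,x)-\theta_0(x)\bigr)\varphi(x)\,dx
=i\int_0^t\Bigl(\int_0^1\theta(r,x)\varphi''(x)\,dx-u(r)\varphi'(1)\Bigr)dr
\end{equation}
for all $t\in[0,T]$ and all $\varphi\in C^2([0,1])$ vanishing at $0$ and $1$. There is at most one solution, because the sine coefficients of the difference of two solutions satisfy $c_n'=-in^2\pi^2c_n$ and $c_n(0)=0$.

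We look for a solution $K$ of the Schr\"odinger equation which equals $E$ up to time $\tau$ and vanishes from time $T$ on. Try
\begin{equation}\label{K}
K(t,x)=E(t,x)\,\Phi(1/t,x/t),\qquad t>0,
\end{equation}
with $\Phi=\Phi(\sigma,z)$ smooth. The chain rule gives
\begin{equation}\label{appell}
iK_t+K_{xx}=(iE_t+E_{xx})\,\Phi+(2tE_x-ixE)\,\frac{\Phi_z}{t^2}+(\Phi_{zz}-i\Phi_\sigma)\,\frac{E}{t^2}.
\end{equation}
The first two parentheses are zero. The third is formally zero for
\begin{equation}\label{Phi}
\Phi(\sigma,z)=\sum_{k\ge0}i^k\phi^{(k)}(\sigma)\frac{z^{2k}}{(2k)!},
\end{equation}
by a shift of the index. This is the kernel \eqref{K0}, and the computation is legitimate when $s<2$.

\begin{prop}\label{prop}
Let $0<\tau<T$ and $1<s<2$, and let $\phi$ satisfy \eqref{phi}. Then $K$ is smooth on $(0,\infty)\times\C$, and it is entire and even in $x$. Moreover:
\begin{enumerate}
\item[(i)] $iK_t+K_{xx}=0$;
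\item[(ii)] $K=E$ for $0<t\le\tau$, and $K=0$ for $t\ge T$;
\item[(iii)] $K$ is Gevrey of order $s$ in $t$ and $s/2$ in $x$ on $[\varepsilon,T]\times[-L,L]$, for all $\varepsilon\in(0,T)$ and $L>0$.
\end{enumerate}
\end{prop}

\begin{proof}
Set $\delta=2-s\in(0,1)$ and $w=(2A|z|^2)^{1/\delta}$. Since $(2k)!\ge k!^2$ and $w^k/k!\le e^w$,
\begin{equation}\label{growth}
\sum_{k\ge0}|\phi^{(k)}(\sigma)|\frac{|z|^{2k}}{(2k)!}
\le\sum_{k\ge0}2^{-k}\Bigl(\frac{w^k}{k!}\Bigr)^{\delta}\le2e^{\delta w}.
\end{equation}
Hence \eqref{Phi} converges locally uniformly on $\R\times\C$. So does the series differentiated $m$ times in $\sigma$, since $(k+m)!\le2^{k+m}k!\,m!$ gives $|\phi^{(k+m)}|\le C_m(2^sA)^kk!^s$. By Weierstrass's theorem, $\Phi$ is entire in $z$, is smooth, and may be differentiated term by term. Now (i) follows from \eqref{appell}. By \eqref{phi}, $\Phi=1$ for $\sigma\ge1/\tau$ and $\Phi=0$ for $\sigma\le1/T$, which gives (ii).

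For (iii), let $C$ denote constants depending only on $A,s,\varepsilon,L$. For $t\ge\varepsilon$ and $z\in\C$ we have $|E(t,z)|\le Ce^{C|z|^2}$. As $2<2/\delta$, this and \eqref{growth} give
\[
|K(t,z)|\le C\exp\bigl(C|z|^{2/\delta}\bigr).
\]
Let $n\ge1$ and $x\in[-L,L]$. On the circle $|z-x|=n^{\delta/2}$ we have $|z|\le(L+1)n^{\delta/2}$, hence $|K(t,z)|\le Ce^{Cn}$. Cauchy's inequality and $n^n\ge n!$ yield
\[
|\partial_x^nK(t,x)|\le Ce^{Cn}\frac{n!}{n^{n\delta/2}}\le Ce^{Cn}\,n!^{s/2},
\]
and the last bound also holds for $n=0$. This proves (iii), because $\partial_t^m\partial_x^nK=i^m\partial_x^{2m+n}K$ by (i), and $(2m+n)!\le3^{2m+n}\,m!^2\,n!$ by the multinomial theorem.
\end{proof}

Let $v_0$ be the odd function on $\R$ which equals $\theta_0$ on $(0,1)$ and vanishes on $(1,\infty)$. Let $v\in C(\R,L^2(\R))$ be the solution of
\begin{equation}\label{free}
iv_t+v_{xx}=0\ \text{ on }\R^2,\qquad v(0,\cdot)=v_0 .
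\end{equation}
Since $v_0\in L^1(\R)\cap L^2(\R)$, it is given for $t>0$ by $v(t,\cdot)=E(t,\cdot)*v_0$; see \cite[Section 4.1]{LP}. We can now prove the main theorem of \cite{MRR14}.

\begin{thm}\label{main}
Let $\theta_0\in L^2(0,1)$, $0<\tau<T$ and $1<s<2$. There is a function $y:[\tau,T]\to\C$, Gevrey of order $s$, for which the control
\begin{equation}\label{u}
u(t)=\begin{cases}
v(t,1), & 0<t\le\tau,\\[1mm]
\displaystyle\sum_{k\ge0}\frac{(-i)^ky^{(k)}(t)}{(2k+1)!}, & \tau<t\le T,
\end{cases}
\end{equation}
steers the solution of \eqref{S} to $\theta(T,\cdot)=0$. One has $u\in L^4(0,T)$ and
\[
\theta\in C([0,T],L^2(0,1))\cap C^\infty((0,T]\times[0,1]).
\]
For every $\varepsilon\in(0,T)$, the control is Gevrey of order $s$ on $[\varepsilon,T]$, and the state is Gevrey of order $s$ in $t$ and $s/2$ in $x$ on $[\varepsilon,T]\times[0,1]$.
\end{thm}

In \cite{MRR14} it is assumed that $\tau>2T/3$; the full range of $\tau$ is due to \cite{MRR18}. The statement printed in \cite{MRR14} also has $y$ real-valued and the sum starting at $k=1$. These are misprints: the proof given there, like \cite[Theorem 3]{MRR18}, has $y$ complex and $k\ge0$.

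\begin{proof}
We define the trajectory first, and obtain $u$ and $y$ as its traces.

\medskip\noindent{\sc Step 1. The trajectory.}
Set $\theta(0,\cdot)=\theta_0$ and
\begin{equation}\label{theta}
\theta(t,x)=\int_\R K(t,x-\xi)\,v_0(\xi)\,d\xi,\qquad t>0,\ x\in\C .
\end{equation}
Since $v_0$ is integrable and compactly supported, we may differentiate under the integral. By Proposition \ref{prop}, $\theta$ is smooth for $t>0$, is entire in $x$, solves $i\theta_t+\theta_{xx}=0$, and has the stated Gevrey regularity. It is odd in $x$, because $K$ is even and $v_0$ is odd, so $\theta(t,0)=0$. By (ii), $\theta=0$ for $t\ge T$ and $\theta=v$ for $t\le\tau$. In particular $\theta\in C([0,T],L^2(0,1))$.

\medskip\noindent{\sc Step 2. The control and the flat output.}
Set $u(t)=\theta(t,1)$ and $y(t)=\theta_x(t,0)$. By Step 1, both are Gevrey of order $s$ on each $[\varepsilon,T]$, and $u=v(\cdot,1)$ on $(0,\tau]$. The equation gives $\partial_x^{2k+1}\theta(t,0)=(-i)^ky^{(k)}(t)$. The Taylor series of the odd entire function $\theta(t,\cdot)$ is therefore
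\[
\theta(t,x)=\sum_{k\ge0}(-i)^ky^{(k)}(t)\frac{x^{2k+1}}{(2k+1)!}.
\]
Taking $x=1$ gives \eqref{u}.

\medskip\noindent{\sc Step 3. Integrability at $t=0$.}
The control is bounded on $[\tau,T]$. On $(0,\tau)$ we use the following special case of the Strichartz estimate. We prove it by the classical device of squaring and applying Plancherel's theorem \cite{Fef,Zyg}.

\begin{lem}\label{L4}
For any compactly supported $v_0\in L^2(\R)$, the solution of \eqref{free} satisfies
\[
\int_0^\infty|v(t,1)|^4\,dt\le\tfrac12\|v_0\|_{L^2}^4 .
\]
\end{lem}

\noindent\emph{Proof of Lemma \ref{L4}.}
Let $f(r)=v_0(1-r)$ and $F(\lambda)=\int_\R e^{i\lambda r^2}f(r)\,dr$, so that $v(t,1)=(4\pi it)^{-1/2}F(1/(4t))$. Write $F^2$ as a double integral, and use the coordinates $(\sqrt\rho\cos\alpha,\sqrt\rho\sin\alpha)$, whose area element is $\frac12\,d\rho\,d\alpha$:
\[
F(\lambda)^2=\int_0^\infty e^{i\lambda\rho}g(\rho)\,d\rho,\qquad
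g(\rho)=\frac12\int_0^{2\pi}f(\sqrt\rho\cos\alpha)\,f(\sqrt\rho\sin\alpha)\,d\alpha .
\]
The Cauchy--Schwarz inequality in $\alpha$ gives $\|g\|_{L^2}^2\le\pi\|f\|_{L^2}^4$. By the substitution $\lambda=1/(4t)$ and Plancherel's theorem,
\[
\int_0^\infty|v(t,1)|^4dt=\frac1{4\pi^2}\int_0^\infty|F(\lambda)|^4d\lambda
\le\frac1{2\pi}\|g\|_{L^2}^2\le\frac12\|v_0\|_{L^2}^4 ,
\]
which proves the lemma.

\medskip
Thus $u\in L^4(0,T)$. Finally, multiply the equation by $\varphi$, integrate by parts on $[\varepsilon,t]\times[0,1]$ and let $\varepsilon\to0$. This gives \eqref{weak}, so $\theta$ is the solution of \eqref{S} with control $u$.
\end{proof}

\begin{rem}\label{ext}
The proof works unchanged when $v_0$ is any odd, compactly supported extension of $\theta_0$ in $L^2(\R)$.
\end{rem}

\begin{rem}
For the extension used in Theorem \ref{main}, the control and the flat output are given on the whole of $(0,T]$ by
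\[
u(t)=\int_0^1\bigl(K(t,1-\xi)-K(t,1+\xi)\bigr)\theta_0(\xi)\,d\xi,\qquad
y(t)=-2\int_0^1K_x(t,\xi)\,\theta_0(\xi)\,d\xi .
\]
The only series involved is \eqref{Phi}, which does not depend on $\theta_0$. On $(\tau,T)$ these functions need not coincide with those chosen in \cite{MRR14,MRR18}.
\end{rem}

\section{Controllability of the beam equation}

The real part of a solution of the Schr\"odinger equation solves the Euler--Bernoulli equation. Following the reduction in \cite[Section 3]{MRR14}, we apply this to the real-valued system
\begin{equation}\label{B}
\begin{gathered}
\eta_{tt}+\eta_{xxxx}=0\ \text{ in }(0,T)\times(0,1),\qquad(\eta,\eta_t)|_{t=0}=(\eta_0,\eta_1),\\
(\eta,\eta_{xx})|_{x=0}=(0,0),\qquad(\eta,\eta_{xx})|_{x=1}=(u_1,u_2).
\end{gathered}
\end{equation}
Solutions are again unique, since the sine coefficients of a difference satisfy $c_n''+n^4\pi^4c_n=0$ with zero initial data.

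\begin{thm}\label{beam}
Let $\eta_0\in H^2(0,1)\cap H^1_0(0,1)$ and $\eta_1\in L^2(0,1)$ be real-valued, and let $0<\tau<T$ and $1<s<2$. There is $u\in W^{1,4}(0,T)$ of the form \eqref{u}, with $v_0\in H^2(\R)$ and $y$ Gevrey of order $s$, such that the controls $u_1=\operatorname{Re}u$ and $u_2=\operatorname{Im}u'$ steer \eqref{B} to $\eta(T,\cdot)=\eta_t(T,\cdot)=0$. The solution lies in $C([0,T],H^2(0,1))\cap C^1([0,T],L^2(0,1))$. For $t\ge\varepsilon>0$, the functions $u$ and $\eta$ have the Gevrey regularity stated for $u$ and $\theta$ in Theorem \ref{main}.
\end{thm}

\begin{proof}
Take $\psi\in H^2(0,1)\cap H^1_0(0,1)$ with $-\psi''=\eta_1$, and set $\theta_0=\eta_0+i\psi$. As $\theta_0(0)=0$, it has an odd, compactly supported extension $v_0\in H^2(\R)$. Let $\theta,u,y$ be given by Theorem \ref{main} and Remark \ref{ext}.

Here $v\in C(\R,H^2(\R))\cap C^1(\R,L^2(\R))$, and $v_t$ solves \eqref{free} with initial state $iv_0''$. Lemma \ref{L4} applied to $v_t$ gives $u\in W^{1,4}(0,T)$. The function $\eta=\operatorname{Re}\theta$ has the stated regularity and vanishes for $t\ge T$. From $\theta_t=i\theta_{xx}$ we get
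\[
\eta_{tt}=-\eta_{xxxx},\qquad \eta_t=-\operatorname{Im}\theta_{xx},\qquad \eta_{xx}=\operatorname{Im}\theta_t .
\]
Together with \eqref{S}, these identities give the equation, the initial conditions and the boundary conditions in \eqref{B}.
\end{proof}

\end{document}
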